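\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\loss}{\mathrm{loss}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{Stochastic Contextual Bandits with\\ Nonlinear Long Horizon Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many sequential problems, the effect of an earlier decision depends on the current one. We study contextual bandits whose reward is a nonlinear function of the current context and of $s$ earlier contexts, at unknown lags below a horizon $h$. For linear rewards, Qin et al.\ (2023) obtained $\sqrt T$ regret with no polynomial dependence on $h$ in the leading term, and they left the nonlinear case open. We determine its minimax regret. If the current context interacts with $k$ earlier ones at a time and $s$ is a sufficiently large power of $\log T$, the answer is
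\[
h+\min\big\{\sqrt{h^kT},\;T^{2/3}\big\}.
\]
This holds up to logarithmic factors when $h^k\ge T^{1/3+\epsilon}$, and up to a further, arbitrarily small power of $h$ otherwise. The lower bound already holds for the two-armed model $r_t=a_t\sum_\ell w_\ell a_{t-\ell}+\varepsilon_t$ with $a_t\in\{0,1\}$, although known lags allow regret $\tilde O(h+\sqrt T)$. For fixed $s$, we show that the best exponent $\alpha$ in a bound $\tilde O(h+T^\alpha)$ is $2/3-s^{-\Theta(s)}$. It is at least $3/5$ with three lags, and it never reaches $2/3$. The lower bounds use a sparse reward to force every near-optimal trajectory into a Ruzsa--Szemer\'edi structure. The improvement over $T^{2/3}$ explores by splicing near-optimal policies at several scales.
\end{abstract}

\section{Introduction}

A reward often reflects a few decisions made long before it is observed, and the learner does not know which ones. \citet{qin} modeled this by a contextual bandit whose reward is a sparse linear filter of the last $h$ chosen contexts. With $s$ active lags in dimension $d$, the leading term of their regret bound is $\tilde O(\sqrt{sdT})$. In the linear model, then, searching a long history for the relevant positions costs only logarithmic factors.

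Their motivating examples go beyond linearity. The value of a course depends on how it combines with earlier courses. In attention, the weight of a past context depends on its similarity to the current one. Accordingly, they propose nonlinear and data-dependent rewards as open directions. We address the following question.
\begin{itemize}
\item[\textbf{Q:}] When contexts interact, does sparsity still remove the cost of a long horizon? How does the dependence structure determine the optimal regret?
\end{itemize}

There is a good reason to expect the linear answer to persist. The lags take only $s\log h$ bits to describe, and once they are known, $\sqrt T$ regret is attainable. We show that this expectation fails. Multiplying the linear filter by the current context already raises the best horizon-free regret from $\sqrt T$ to $T^{2/3}$. Here a bound is called \emph{horizon-free} if it has the form $\tilde O(h+T^\alpha)$. The additive $h$ is the unavoidable wait for the longest lag to take effect.

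\subsection{Related Work}

\paragraph{Bandits with memory.} \citet{clerici} and \citet{ann} study rewards that depend on recent actions through a known memory map. For $p$ parameters and memory $h$, \citet{liujia} obtain the optimal rate $\tilde\Theta(ph+p\sqrt T)$, in which memory enters only additively. Applying their bound with one feature per tuple of lags gives a leading term $h^k\sqrt T$ in our model. \citet{guo} treat nonlinear functions of a context path through signature features. Our subject is the cost of not knowing which positions matter.

\paragraph{Sparse parameters.} For sparse linear bandits in dimension $p$, \citet{ay12} and \citet{hao} establish the rate $\min\{\sqrt{pT},T^{2/3}\}$, up to factors depending on sparsity and conditioning. The lower bound of \citet{hao} designs an action set in which informative actions are expensive. It need not hold for a given action set: the hypercube admits $\sqrt T$ regret with no polynomial dependence on $p$ \citep{lcs}. We use their final testing argument. Our agent, however, may play any binary sequence, so the sparse reward itself must make information expensive.

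\paragraph{Other sources of $T^{2/3}$ regret.} \citet{dekel} prove this rate for nonlinear combinations of adversarial losses. \citet{tang} prove it for nonparametric delayed impacts. Our rewards are stochastic, time-invariant and parametric.

\paragraph{Combinatorial tools.} Our construction uses the sphere of \citet{behrend}, in the way it is used to build graphs with many large induced matchings \citep{rs,fischer,ams}. Enforcing a counter by translation-invariant local rules is an idea from tilings; see \citet{gi}. Our exploration scheme uses random partitions of the kind in \citet{broder} and \citet{ckr}, and optimal designs as in \citet{kw} and \citet{dudik}.

\subsection{Contributions}

\begin{enumerate}
\item We identify $h+\min\{\sqrt{h^kT},T^{2/3}\}$ as the minimax regret for sparse rewards of order $k$ (Theorems~\ref{th:poor}--\ref{th:lower}). The two upper bounds adapt standard methods and need no diversity of contexts. The main result is the lower bound, which holds for two arms and a polynomial reward.
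\item For a fixed number $s$ of lags, we show that the optimal horizon-free exponent is $2/3-s^{-\Theta(s)}$ (Theorem~\ref{th:fixed}). Sparsity therefore enters the exponent of $T$. The upper bound needs a new algorithm.
\item We construct sparse rewards under which every candidate set of lags can be exploited by some near-optimal trajectory, while any one such trajectory tests almost none of the candidates (Theorem~\ref{th:hide}).
\end{enumerate}

\section{Problem Setting}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ if $a\le b\log^CT$ for all large $T$, where $C$ depends only on parameters declared fixed.

\subsection{Stochastic Nonlinear Contextual Bandits}

Let $\CX$ be a finite set of contexts, of any size. At round $t$ the agent sees $c_t=(x_{t,1},\dots,x_{t,K})$, drawn independently of the past from a known distribution $\nu$ on $\CX^K$, where $K\ge2$. It picks $a_t\in[K]$, which selects $\xi_t=x_{t,a_t}$, and receives
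\begin{equation}\label{model}
r_t=F_t+\varepsilon_t,\qquad F_t=\sum_{j=1}^s f_j\big(\xi_t,\xi_{t-\ell_{j1}},\dots,\xi_{t-\ell_{jk}}\big).
\end{equation}
The noise is independent and $1$-sub-Gaussian. A term that refers to a round before the first is omitted. The lags $\ell_{ji}\in\{0,\dots,h-1\}$ are unknown and take at most $s$ distinct nonzero values. The $f_j$ are unknown members of a known $d$-dimensional linear space $\CG$ of functions, with $\sum_j\|f_j\|_\infty\le1$. We call $k$ the \emph{order} and write $\CF$ for this class of rewards. We assume $h\le T$, since longer lags have no effect.

The model includes the following cases, after scaling.
\begin{itemize}
\item The linear filter of \citet{qin}, where $f_j(x,x')=w_j\langle\theta,x'\rangle$.
\item Linear attention with sparse positional weights, where $f_j(x,x')=w_j\langle x,Wx'\rangle\langle\theta,x'\rangle$.
\item Any function of the current context and $s$ earlier ones, with $k=s$ and $d=|\CX|^{s+1}$.
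\end{itemize}
The simplest nonlinear case is the \emph{binary model}. Here $\CX=\{0,1\}$, both values are always offered, $d=1$, and
\begin{equation}\label{binary}
F_t=\sum_{j=1}^s w_j\,\xi_t\,\xi_{t-\ell_{j1}}\cdots\xi_{t-\ell_{jk}},\qquad \|w\|_1\le1 .
\end{equation}
The weights may have either sign. For $k=1$ this is linear attention in dimension one.

The regret is measured against the best non-anticipating policy that knows $F$:
\[
R_T=\sup_{\text{policies}}\E\sum_{t=1}^TF_t\;-\;\E_{\text{agent}}\sum_{t=1}^TF_t .
\]

\begin{remark}
For a nonnegative linear filter, this agrees with the regret of \citet{qin} up to $O(h)$. There the optimal policy is greedy and does not depend on $\nu$. With interactions the agent must plan, and our algorithms use $\nu$ to do so. Revealing $\nu$ only strengthens the lower bounds.
\end{remark}

\subsection{Discussion of Challenges}

\paragraph{Every decision has many roles.} If each reward came from a fresh window of $h$ contexts, the agent could fix the positions known to matter and randomize the rest at no cost. Along one trajectory, each decision passes through every position of the window. A few strong interactions can therefore constrain the whole sequence.

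\paragraph{Near-optimal trajectories can be spliced.} Join two rounds if they differ by an active lag. With $s$ lags, a ball of radius $r$ in this graph has at most $(2r+1)^s$ points. The graph can thus be cut into bounded pieces by removing few edges, and the agent can run a different policy on each piece. A lower bound must withstand such experiments. An algorithm can exploit them.

\subsection{Technical Result}

Suppose that every context is always offered, so that the agent simply writes a sequence $\xi\in\CX^T$. Given a base reward $F^0$, put
\[
\loss(\xi)=\max_{\xi'}\sum_tF^0_t(\xi')-\sum_tF_t^0(\xi).
\]

\begin{definition}
A \emph{$(P,\Lambda)$-hiding family} consists of $F^0$ and finitely many bonuses $Z^u$, $u\in\CU$, with $Z^u_t\in[0,1]$ and $F^0+\gamma Z^u\in\CF$ for all $\gamma\in[0,1/2]$, such that:
\begin{itemize}
\item[(H1)] for each $u$, some $\xi$ has $\loss(\xi)\le2$ and $\sum_tZ^u_t(\xi)\gtrsim T$;
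\item[(H2)] every $\xi$ satisfies
$\displaystyle \frac1{|\CU|}\sum_{u}\sum_tZ^u_t(\xi)\lesssim\sqrt T+\frac TP+\Lambda\,\loss(\xi)$.
\end{itemize}
\end{definition}

An agent who knows $u$ can collect the bonus almost for free. An agent who does not must pay about $1/\Lambda$ for each observation of it, beyond the first $\sqrt T+T/P$. The next theorem is proved in Part~I of the Appendix.

\begin{theorem}\label{th:hide}
Fix $k\ge1$ and $\delta\in(0,1/3]$. For every large $T$ there is an integer $m$ with $2\le m\lesssim1$ and the following property. Let $D\ge1$ be an integer, and let $m\le S_1\le\dots\le S_k$ be powers of $m$ with $m^2\le S_k^D\le\sqrt T$. Put
\[
P_i=S_i^{(1-\delta)D},\qquad P=P_1\cdots P_k,\qquad \Lambda=\sum_{j=1}^k\frac{S_j}{P_1\cdots P_{j-1}} .
\]
There is a $(P,\Lambda)$-hiding family of order $k$, with all lags $\lesssim S_k^D$, in each of the following models:
\begin{itemize}
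\item[(a)] a model with $K=|\CX|\lesssim1$, $d\le D+2$ and $s=D+k+1$;
\item[(b)] the binary model with $s\lesssim1$.
\end{itemize}
\end{theorem}

\section{Algorithms and Main Results}

Our results concern regret, and we do not claim that the algorithms run in polynomial time. They share two ingredients.

\emph{Estimation.} Fix a finite $\CN\subset\CF$ such that each $F$ has an approximant $F^\circ\in\CN$ with the same lags and $\sum_j\|f_j-f_j^\circ\|_\infty\le1/T$. A volume argument allows $|\CN|\le h^{sk}(3T)^{sd}$. Least squares is always performed over $\CN$, on all data so far. Put
\[
\beta=80s(d+k)\log(3T),\qquad q=2s+1,\qquad M=\min\{(qK)^{k+1},K^q\}.
\]

\emph{Planning.} A \emph{strategy} is a stationary law of $(c_t,a_t)_{t\in\Z}$ under which $c_t\sim\nu$ is independent of the past. Strategies form a convex, weakly compact set $\Pi$. A strategy can be played from any round on, by drawing each action from its conditional law given the current offer and the play since that round. We write $\E_\pi G$ for the mean reward per round of $G\in\CF$ under $\pi$, and $J(G)=\max_{\pi\in\Pi}\E_\pi G$.

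\subsection{Data-Poor Regime}

For $T<h^{3k}$ we explore and then commit.

\begin{algo}\label{alg:etc}
Play uniformly for $h+n_0$ rounds, where $n_0=\lceil(sM\beta)^{1/3}T^{2/3}\rceil$. Compute the least-squares estimate $\hat F$. Then play a strategy attaining $J(\hat F)$.
\end{algo}

\begin{theorem}\label{th:poor}
Algorithm~\ref{alg:etc} has $R_T=O\big(h+(sM\beta)^{1/3}T^{2/3}\big)$.
\end{theorem}

\subsection{Data-Rich Regime}

For $T\ge h^{3k}$ we use optimism with rare switching \citep{ay11,liujia} and a sparse confidence set. Choose an Auerbach basis of $(\CG,\|\cdot\|_\infty)$, and let $z_t$ list its values at all $h^k$ tuples of lags. Then $G_t=\langle\theta_G,z_t\rangle$ in dimension $p=dh^k$, with $\|z_t\|_\infty\le1$ and $\|\theta_G\|_2\le\sqrt d$. Let $A_t=I+\sum_{u\le t}z_uz_u^\top$. Let $\CV_t$ consist of the $G\in\CN$ whose squared loss up to round $t$ is within $\beta/4$ of the minimum.

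\begin{algo}\label{alg:opt}
At the first round $\tau$ of an episode, choose $G\in\CV_{\tau-1}$ maximizing $J(G)$. Follow the policy that is optimal for $G$ over the remaining rounds. Start a new episode at the first $t$ with $\det A_{t-1}>2\det A_{\tau-1}$.
\end{algo}

\begin{theorem}\label{th:rich}
Algorithm~\ref{alg:opt} has $R_T=O\big(hp\log(2T)+\sqrt{\beta pT\log(2T)}\big)$ with $p=dh^k$. If the lags are known, the same bound holds with $p=ds$.
\end{theorem}

When $T\ge h^{3k}$ we have $h^{k+1}\le\sqrt{h^kT}$. For fixed $k$ and $s,d,K\lesssim1$, the two theorems therefore give
\begin{equation}\label{upper}
R_T\lesssim h+\min\big\{\sqrt{h^kT},\,T^{2/3}\big\}.
\end{equation}
With known lags they give $R_T\lesssim h+\sqrt T$.

\subsection{Matching Lower Bound}

\begin{theorem}\label{th:lower}
Fix $k\ge1$ and $\delta\in(0,1/3]$. There is a constant $C$ such that the following holds for all $T\ge C$, $h\le T$ and $s\ge\log^CT$. For every algorithm, some instance of the binary model \eqref{binary} with standard Gaussian noise has
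\[
R_T\ge\frac1{\log^CT}\Big(h+\min\big\{\sqrt{h^{(1-\delta)k}\,T},\;T^{2/3}\big\}\Big).
\]
\end{theorem}

If $h^k\ge T^{1/3+\epsilon}$ for a fixed $\epsilon>0$, a small $\delta$ makes this match \eqref{upper} up to logarithmic factors. For all other $h$, the additional gap is at most $h^{\delta k/2}$.

\begin{remark}\label{rem:iid}
Theorem~\ref{th:lower} also holds when each round offers $K=\lceil6\log T\rceil$ independent uniform bits (Lemma~\ref{lem:test}). These contexts satisfy Assumption~1 of \citet{qin}, so that diversity assumption does not restore $\sqrt T$ regret.
\end{remark}

\subsection{Fixed Sparsity}

Theorem~\ref{th:lower} lets $s$ grow slowly with $T$. Some growth is necessary, because splicing beats $T^{2/3}$ for every fixed $s$. Define
\[
\epsilon_s=\frac1{18s\,(2q^3)^q},\qquad Q_0=\lfloor T^{3\epsilon_s}\rfloor,\qquad Q_j=Q_{j-1}^{2q^3}\quad(j\in[q]).
\]

Suppose we have an estimate $\tilde F$ and a nonempty compact convex set $\Pi_0\subset\Pi$. Give $\Z$ the graph metric in which two integers are adjacent if they differ by a lag of $\tilde F$. Let $\CB_r$ be the ball of radius $r$ about $0$. A \emph{shape of level $j$} is a subset of $\CB_{2qQ_{j-1}^2}$ that contains $0$ and has at most $q$ elements. The Appendix shows that the following objects exist once $Q_0\ge100qK^q$.
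\begin{itemize}
\item A radius $r_j<Q_j^2$ with $|\CB_{r_j+1}|\le(1+1/Q_j)|\CB_{r_j}|$.
\item For each shape $W$, a strategy $\pi^W\in\Pi_0$ such that
\begin{equation}\label{design}
\E_\pi\big[1/\pi^W(a_W\mid c_W)\big]\le K^{|W|}\qquad\text{for all }\pi\in\Pi_0 .
\end{equation}
\end{itemize}

\begin{definition}[Splice of level $j$]
Independently for each $y\in\Z$, draw a priority uniformly from $[0,1]$, a uniformly random shape $W$ of level $j$, and a trajectory from $\pi^W$. The \emph{center} of round $t$ is the point of lowest priority in $t+\CB_{r_j}$. The pair $(c_t,a_t)$ is the time-$t$ entry of the trajectory of its center.
\end{definition}

A splice can be played online. The agent runs one copy of a strategy for each center. A copy receives the real offer in the rounds assigned to it, and simulated offers in all other rounds.

\begin{algo}[Multiscale Splicing]\label{alg:splice}
If $Q_0<100qK^q$, run Algorithm~\ref{alg:etc}. Otherwise set $n_0=\lceil\beta T^{2/3}Q_0^{-1/3}\rceil$ and $\eta=\sqrt{32qM\beta/n_0}$, and proceed as follows until round $T$.
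\begin{enumerate}
\item Play uniformly for $h+n_0$ rounds and compute the least-squares estimate $\tilde F$. Put $\Pi_0=\{\pi:\E_\pi\tilde F\ge J(\tilde F)-2\eta\}$.
\item For $j=1,\dots,q$, play the splice of level $j$ for $h+n_0Q_j$ rounds.
\item Compute the least-squares estimate $\hat F$, and play a maximizer of $\E_\pi\hat F$ over $\Pi_0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:fixed}
(a) For every $s$ and $k$, Algorithm~\ref{alg:splice} has
\[
R_T=O\big(sh+s^2K^{2s+1}\beta\,T^{2/3-\epsilon_s}\big).
\]
(b) Fix $k\ge1$, $s\ge k+2$ and $\delta\in(0,1/3]$, and let $N=(s-k)^k$. For every large $T$ there is a model of order $k$ and sparsity $s$, with $K,d\lesssim1$ and $h\le T^{1/3}$, in which every algorithm has worst-case regret
\[
R_T\gtrsim T^{\frac{2N-1}{3N-1}-\delta}.
\]
\end{theorem}

\begin{remark}
Let $\alpha_s$ be the infimum of the $\alpha$ for which $R_T\lesssim h+T^\alpha$ is achievable in all models with sparsity $s$, order $k\le s$ and $K,d\lesssim1$. Let $N_s=\max_{1\le k\le s-2}(s-k)^k=s^{(1-o(1))s}$. For $s\ge3$, Theorem~\ref{th:fixed} gives
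\[
\frac23-\frac1{9N_s-3}\;\le\;\alpha_s\;\le\;\frac23-\epsilon_s,\qquad\text{so}\qquad\alpha_s=\frac23-s^{-\Theta(s)} .
\]
For $s=3,4,5,6$ the lower bound is $3/5$, $7/11$, $17/26$ and $53/80$. In the three-lag example all interactions are pairwise, and only one lag is unknown.
\end{remark}

\section{Concluding Remarks}

For nonlinear rewards, sparsity still permits horizon-free learning, but no longer at the rate $\sqrt T$. The loss comes from having to find the lags along a trajectory that the reward itself constrains. The exact value of $\alpha_s$ remains open, as does the factor $h^{\delta k/2}$ in the data-rich regime. We have also not treated planning under an unknown $\nu$, or rewards whose set of relevant lags changes with the data.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

Part~I constructs the hiding families and involves no learning. Part~II proves the regret bounds.

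\begin{center}\Large\bf Part I: General Results on Hiding Families\end{center}

\section{Proof of Theorem~\ref{th:hide}(a)}\label{app:letters}

The base reward will force the agent to write a running counter together with a fixed label. The bonus $Z^u$ will then be paid only if the label is $u$.

\paragraph{Step 1: candidate lags.} Put
\[
\lambda=\lceil\log_2T\rceil,\qquad g=(2\lambda)^{\lceil1/\delta\rceil},\qquad m=2\lambda g,\qquad L=\lambda g^2 .
\]
Then $g\ge m^{1-\delta}$. Write $S_i=m^{n_i}$, and let
\[
n=Dn_k,\qquad H=nm^n,\qquad \mathcal E=\{0,n_k,\dots,(D-1)n_k\}.
\]
We have $2\le n\le\lambda$ and $H\lesssim\sqrt T$. Identify each integer in $[0,m^n)$ with its vector of base-$m$ digits, indexed by $0,\dots,n-1$.

Consider the nonzero vectors with digits below $g$ that are supported on $\{e+j:e\in\mathcal E,\ 0\le j<n_i\}$. Their squared norms lie in $[1,L-1]$. Let $\zeta_i$ be the most frequent value, and let $\CU_i$ be the set of vectors attaining it. Then
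\[
|\CU_i|\ge g^{Dn_i}/(2L)\gtrsim P_i .
\]
Set $\CU=\CU_1\times\dots\times\CU_k$.

Call the $D$ numbers $nm^e$, $e\in\mathcal E$, the \emph{generators}. Each $u\in\CU_i$ is a combination of the $m^e$ with coefficients in $[0,S_i)$. We can therefore fix a \emph{path}
\begin{equation}\label{path}
0=p_0<p_1<\dots<p_J=nu,\qquad J+1\le DS_i,
\end{equation}
whose increments are generators.

\paragraph{Step 2: letters and checks.} An element of $\CX$, called a \emph{letter}, has four fields:
\begin{itemize}
\item a position $b\in\{0,\dots,n-1\}$;
\item a counter digit $x_b\in\{0,\dots,m-1\}$;
\item a label digit $(v_b^i,o_b^i)_{i\in[k]}$, with $0\le v^i_b<g$ and $o_b^i\in\Z_L$;
\item a summary.
\end{itemize}
A \emph{word} is a string of $n$ letters with positions $0,\dots,n-1$, in which the summary at position $b$ correctly records:
\begin{itemize}
\item $\psi^i=\sum_{j\le b}(x_jv^i_j+o^i_j)$ and $\sum_{j\le b}(v_j^i)^2$, both modulo $L$, for each $i\in[k]$;
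\item whether $x_j\ge g$ for all $j\le b$;
\item the length $z$ of the run of counter digits equal to $m-1$ immediately before position $b$.
\end{itemize}
A word thus has a \emph{counter} $x\in\Z_{m^n}$ and a \emph{label} $(v^i,o^i)_{i\in[k]}$. The number of letters is $\lesssim1$.

We define $D+1$ checks, each relating the current letter to one earlier letter.

The \emph{check at lag $1$} requires the position to advance by one modulo $n$. It also requires the summary to be initialized correctly if $b=0$, and to be updated correctly from the previous letter otherwise. If a letter has position $n-1$, and this check holds for it and for its $n-1$ predecessors, then it ends a word.

The \emph{check at lag $nm^e$} requires equal positions $b$, equal label digits, and
\[
x_b\equiv x_b'+\mathbf 1\{b-z'\le e\le b\}\pmod m ,
\]
where primes refer to the earlier letter. The indicator is the amount added to digit $b$ when $m^e$ is added to $x'$. Hence two words pass this check at all positions exactly when their labels agree and $x\equiv x'+m^e\pmod{m^n}$.

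A letter with position $n-1$ has \emph{mark $0$} if its summary says that all counter digits are at least $g$, and that $\psi^i\equiv0$ and $\|v^i\|^2\equiv\zeta_i$ for every $i$. A letter with position $n-1$ has \emph{mark $i$}, for $i\in[k]$, if $\psi^i\equiv-\zeta_i$. No letter has both mark $0$ and mark $i$. Define
\[
F^0_t=-\frac{\#\{\text{checks that fail at }t\}}{2(D+1)},\qquad
Z_t^u=\mathbf 1\{\xi_t\text{ has mark }0\}\prod_{i=1}^k\mathbf 1\{\xi_{t-nu_i}\text{ has mark }i\}.
\]
The reward $F^0+\gamma Z^u$ has $D+2$ terms and at most $D+1+k$ nonzero lags, all below $H$. Unused arguments are given lag $0$. Let $\CG$ be the span of the $D+2$ functions involved, which do not depend on $u$.

\paragraph{Step 3: proof of (H1).} An \emph{honest} sequence consists of words with a common label and counters $0,1,2,\dots$ modulo $m^n$. It passes every check, so its loss is zero.

Given $u$, take $v^i=u_i$ and choose the $o^i$ uniformly at random. A fraction $(1-g/m)^n\ge1/2$ of the counters $x$ have all digits at least $g$. A word with such a counter ends with mark $0$ with probability $L^{-k}$. Subtracting $u_i$ from such an $x$ causes no borrowing. So if the word ends with mark $0$, the word $u_i$ places earlier ends with $\psi^i\equiv-\langle u_i,u_i\rangle=-\zeta_i$, and the bonus is paid. For some choice of the $o^i$ the total bonus is therefore at least $\lfloor T/H\rfloor m^n/(2L^k)\gtrsim T$.

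\paragraph{Step 4: proof of (H2).}

\begin{lemma}\label{lem:sound}
Let $u\in\CU_i$, and let $\tau_0>\dots>\tau_J=\tau_0-nu$ have consecutive differences that are generators. Suppose that, for $0\le b<n$, the lag-$1$ check holds at every $\tau_j-b$, and the generator check holds between every $\tau_j-b$ and $\tau_{j+1}-b$. Suppose also that the letters at $\tau_0$ and $\tau_J$ have marks $0$ and $i$. Then all the $\tau_j$ end words with a common label, and this label has $v^i=u$.
\end{lemma}

\begin{proof}
The generator checks give every $\tau_j$ position $n-1$, so each ends a word. The labels agree. If the counter at $\tau_0$ is $x$, the counter at $\tau_J$ is $x-u$. By mark $0$, this subtraction causes no borrowing. Comparing the two values of $\psi^i$ gives $\langle u,v^i\rangle\equiv\zeta_i\pmod L$. Also $\|v^i\|^2\equiv\zeta_i=\|u\|^2$. All these numbers lie in $[0,L)$, so they are equal. Hence $\|u-v^i\|^2=0$.
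\end{proof}

Fix $\xi$. Call a round \emph{faulty} if a check fails there. The number $V$ of faulty rounds is at most $2(D+1)\loss(\xi)$.

For $t>H$, call $u\in\CU_i$ \emph{clear at $t$} if none of the rounds $t-p_j-b$ is faulty, where $(p_j)$ is the path \eqref{path} and $0\le b<n$. Say that $u$ \emph{matches at $t$} if $\xi_t$ has mark $0$ and $\xi_{t-nu}$ has mark $i$. By Lemma~\ref{lem:sound}, at most one clear $u\in\CU_i$ matches at $t$.

Let $\phi_i(t)$ be the fraction of $\CU_i$ that matches at $t$, and let $\chi_i(t)$ be the fraction that is not clear. Then $\phi_i\le\min\{1,|\CU_i|^{-1}+\chi_i\}$. Applying this to the factors in the order $1,\dots,k$ gives
\begin{equation}\label{count}
\frac1{|\CU|}\sum_uZ_t^u\le\prod_{i=1}^k\phi_i(t)\le\frac1{|\CU|}+\sum_{j=1}^k\frac{\chi_j(t)}{|\CU_1|\cdots|\CU_{j-1}|}.
\end{equation}
For a given $u\in\CU_j$, one faulty round affects at most $nDS_j$ values of $t$. Thus $\sum_t\chi_j(t)\le nDS_jV$. Summing \eqref{count} over $t>H$, and allowing $H$ for the earlier rounds, proves (H2). \qed

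\section{Proof of Theorem~\ref{th:hide}(b)}

We encode each letter by the location of a single one within a slot of $B$ rounds. The reward sees only distances between ones, so it cannot prescribe where the slots begin or in which direction they are read. The next lemma shows that these are the only ambiguities.

First add to each letter a tag in $\Z_{nm+1}$, which the checks and marks ignore. The $\tau$th letter of an honest sequence gets tag $\tau$. Honest letters at distance $1$, $2$ or $nm^e$ are then distinct.

Number the tagged letters $1,\dots,X$, and put
\[
\sigma(j)=j+4X^2j^2+16X^4j^3,\qquad \CA=\sigma([X]),\qquad B=100\max\CA\lesssim1 .
\]
A sum $\sigma(j_1)+\sigma(j_2)+\sigma(j_3)$ determines the first three power sums of $j_1,j_2,j_3$. So a sum of three elements of $\CA$, taken modulo $B$, determines them as a multiset. In particular, each nonzero element of $\CA-\CA$ has a unique representation. A \emph{frame} is a set $\theta+\CA$ or $\theta-\CA$ in $\Z_B$.

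\begin{lemma}\label{lem:frame}
If $Y\subset\Z_B$ and $Y-Y\subset\CA-\CA$, then $Y$ lies in a frame. If $|Y|\ge3$, then $\theta$ and the sign are unique.
\end{lemma}

\begin{proof}
Fix $y_0\in Y$. For $y\ne y_0$ write $y-y_0=a_y-b_y$ with distinct $a_y,b_y\in\CA$. For two such elements $y\ne y'$, write $y-y'=a-b$. Then $\{a_y,b_{y'},b\}=\{b_y,a_{y'},a\}$ as multisets. If $a_y\ne a_{y'}$ and $b_y\ne b_{y'}$, both $a_y$ and $b_{y'}$ would have to be paired with the single entry $a$. So any two of the distinct pairs $(a_y,b_y)$ share a coordinate, and therefore all share the same coordinate.

If $b_y$ is constant, then $Y\subset y_0-b_y+\CA$. If $a_y$ is constant, then $Y\subset y_0+a_y-\CA$. Conversely, $Y\subset\theta+\CA$ forces $b_y=y_0-\theta$ for all $y$, and $Y\subset\theta-\CA$ forces $a_y=\theta-y_0$. With at least two distinct pairs, only one of these can occur.
\end{proof}

\paragraph{Step 1: the rewards.} For a check lag $\ell$, let $C_\ell$ be the set of pairs of \emph{distinct} letters that pass the check. Let $C_0=\emptyset$. If $2$ is not a check lag, let $C_2$ contain all pairs of distinct letters. For every other $\ell$, let $C_\ell$ contain all pairs.

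Call $\ell\ge0$ \emph{monitored} if it is within $4$ of a check lag. For monitored $\ell$, a positive integer $\Delta\in(B\ell-B/2,B\ell+B/2]$ is \emph{forbidden} unless
\[
\Delta=B\ell+\sigma(x)-\sigma(x')\qquad\text{for some }(x,x')\in C_\ell .
\]
Define
\[
F_t^0=c_0\Big(\xi_t-2\sum_{\Delta\text{ forbidden}}\xi_t\xi_{t-\Delta}\Big),
\]
where $c_0\gtrsim1$ makes the absolute values of the coefficients sum to $1/2$. Let $Z^u_t$ be the average of
\[
\xi_t\prod_{i=1}^k\xi_{t-\Delta_i},\qquad\Delta_i=Bnu_i+\sigma(x^0)-\sigma(x^i),
\]
over all tuples of letters $(x^0,\dots,x^k)$ in which $x^i$ has mark $i$. Then $F^0+\gamma Z^u$ has the form \eqref{binary}, with $s\lesssim1$ and lags $\lesssim H$.

\paragraph{Step 2: the cost of faults.} Fix $\xi\in\{0,1\}^T$. \emph{Reject} each one that is the later member of a pair of ones at a forbidden distance. Let $V_1$ be the number of rejected ones, and let $Y$ be the set of the other ones. Then $\sum_tF^0_t\le c_0(|Y|-V_1)$, and no distance within $Y$ is forbidden.

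Split $Y$ into \emph{runs} at the gaps that exceed $1.5B$. Within a run, the gaps lie in $[0.99B,1.01B]$. Three consecutive elements have distinct residues modulo $B$, because $C_1$ and $C_2$ exclude equal letters. Any four or fewer consecutive elements lie in a frame, by Lemma~\ref{lem:frame}. By uniqueness, the whole run lies in one frame. Its elements therefore have the form
\begin{equation}\label{decode}
\theta\pm\big(B\tau+\sigma(x_\tau)\big),
\end{equation}
with a fixed sign and with $\tau$ ranging over consecutive integers. In particular, a run of $j$ elements spans at least $(j-1.01)B$ rounds.

Let $V_2$ be the number of rounds outside the spans of all runs. If there are $r$ runs, then
\[
V_2\ge1.5B(r-1)\qquad\text{and}\qquad T\ge V_2+B|Y|-1.01Br .
\]
It follows that
\[
\sum_tF^0_t\le c_0\big(T/B+1.01-V_1-0.3V_2/B\big).
\]

Encode an honest sequence $(x_\tau)_{\tau\ge1}$ by ones at the rounds $B\tau+\sigma(x_\tau)$. No distance is forbidden, so the base reward is at least $c_0(T/B-1.01)$, and the loss is at most $2$. Each bonus payment of Section~\ref{app:letters} now gives $Z_t^u\ge X^{-k-1}$. This proves (H1).

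For general $\xi$, call a round \emph{faulty} if it holds a rejected one or lies outside all spans. Comparison with an honest sequence shows that there are $V\lesssim1+\loss(\xi)$ faulty rounds.

\paragraph{Step 3: proof of (H2).} Let $3BH<t\le T-3BH$. Call $u\in\CU_i$ \emph{clear at $t$} if no faulty round lies in any of the intervals
\[
I_j=t-Bp_j+[-(n+3)B,(n+3)B],
\]
where $(p_j)$ is the path \eqref{path}. Say that $u$ \emph{matches at $t$} if there are ones at $t$ and at $t-Bnu-\sigma(x^0)+\sigma(x^i)$, for some letters $x^0,x^i$ with marks $0,i$. We claim again that at most one clear $u$ matches.

Suppose $u$ is clear and matches. Each $I_j$ lies within the span of one run, and all its ones belong to that run. Take three consecutive ones within $2B$ of the midpoint of $I_j$, and three likewise for $I_{j+1}$. All distances among them fall in monitored windows, so they lie in a common frame. By uniqueness, the two runs have the same frame. Thus \eqref{decode} holds on all the $I_j$ with a single $\theta$ and a single sign. Two of these ones cannot share an index $\tau$, because $C_0=\emptyset$.

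Let $\tau^*$ be the index of the one at $t$. We have defined letters $x_\tau$ for all $\tau$ within $n$ of the points $\tau^*\mp p_j$. If two such indices $\tau>\tau'$ differ by a check lag $\ell$, their ones are at distance $B\ell+\sigma(x_\tau)-\sigma(x_{\tau'})$, for either sign. This distance is not forbidden. Uniqueness of differences then gives $(x_\tau,x_{\tau'})\in C_\ell$. In the same way, the match shows that of the indices $\tau^*$ and $\tau^*\mp nu$, the larger carries $x^0$ and the smaller carries $x^i$.

Apply Lemma~\ref{lem:sound} to the points $\tau^*\mp p_j$, listed in decreasing order. The word ending at $\tau^*$ has $v^i=u$. This word is determined by the run through $t$ and its frame, and so does not depend on $u$. The claim follows.

Hence \eqref{count} holds, with $\sum_t\chi_j(t)\lesssim S_jV$. The excluded rounds contribute at most $6BH\lesssim\sqrt T$. Since also $\Lambda\lesssim\sqrt T$, we obtain (H2). \qed

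\bigskip
\begin{center}\Large\bf Part II: Supporting Information for Bandits\end{center}

\section{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:test}
Consider a family from Theorem~\ref{th:hide} in which $P$ exceeds a sufficiently large power of $\log T$. With standard Gaussian noise, every algorithm has worst-case regret
\[
R\gtrsim\min\big\{\sqrt{PT},\;T^{2/3}\Lambda^{-1/3}\big\}.
\]
The same holds if each round offers $\lceil3|\CX|\log T\rceil$ independent uniform contexts.
\end{lemma}

\begin{proof}
With random offers, every context is available in every round with probability at least $1-|\CX|T^{-2}$. This lowers each benchmark by at most $1$, so we can treat both cases together.

Put $\bar R=R+3$ and $Z^u=\sum_tZ_t^u$. Under $F^0$ we have $\E_0\loss\le\bar R$. By (H2), there are $u$ and $z\ge1$ with
\[
\E_0Z^u\le z\lesssim\sqrt T+T/P+\Lambda\bar R .
\]
Let $\rho T$ be the bonus guaranteed by (H1), where $1\lesssim\rho\le1$. If $z>\rho T/4$, the hypothesis on $P$ gives $\bar R\gtrsim T/\Lambda$. This is $\gtrsim T^{2/3}\Lambda^{-1/3}$, since $\Lambda\lesssim\sqrt T$.

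Otherwise consider the reward $F^0+\gamma Z^u$ with $\gamma=\rho/(2\sqrt z)$. The laws of the interaction satisfy $\mathrm{KL}(\Pr_0\,\|\,\Pr_u)\le\gamma^2z/2$. By Pinsker's inequality,
\[
\E_uZ^u\le z+\rho T/4\le\rho T/2 .
\]
Comparison with the sequence in (H1) gives $\bar R\ge\gamma\rho T/2$. Therefore
\[
T^2\lesssim\bar R^2\big(\sqrt T+T/P+\Lambda\bar R\big).
\]
So $\bar R\gtrsim\min\{T^{3/4},\sqrt{PT},T^{2/3}\Lambda^{-1/3}\}$. The first term can be dropped because $\Lambda\ge1$. The minimum is $\gtrsim\sqrt T$, so the bound also holds for $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The usual two-point argument with $F_t=\pm T^{-1/2}\xi_t$ gives $R_T=\Omega(\sqrt T)$. This suffices when $h\lesssim1$.

For larger $h$, apply Theorem~\ref{th:hide}(b) with $S_1=\dots=S_k=m$. Take $D$ as large as possible subject to $m^D\le\sqrt T$ and to all lags being below $h$. Then
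\[
\Lambda\lesssim1\qquad\text{and}\qquad P\gtrsim\min\{h,\sqrt T\}^{(1-\delta)k}\ge\min\{h^{(1-\delta)k},T^{1/3}\}.
\]
Lemma~\ref{lem:test} gives the second term of the theorem.

For the term $h$, put $\ell=\lfloor h/3\rfloor$ and compare
\[
F'_t=-\tfrac14\xi_t\qquad\text{with}\qquad F''_t=-\tfrac14\xi_t+\tfrac12\xi_t\xi_{t-\ell}.
\]
They agree in the first $\ell$ rounds. Under $F'$, each one played in these rounds costs $1/4$. Under $F''$, the reward splits over the residue classes modulo $\ell$, each of which has at least three rounds. Within a class, a maximal block of $j$ ones earns $j/4-1/2$. So playing only ones is optimal, and each zero in the first $\ell$ rounds costs at least $1/4$. The two regrets therefore sum to at least $\ell/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}(b)]
Let $D=s-k-1$, so that $N=(D+1)^k$. Put $S=T^{1/(3N-1)}$, and let $S_i$ be the largest power of $m$ not exceeding $S^{(D+1)^{i-1}}$. Apply Theorem~\ref{th:hide}(a). The lags are $\lesssim S_k^D\le S^{N-1}$, and hence are below $\lfloor T^{1/3}\rfloor$ for large $T$.

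Since $\sum_{i<j}D(D+1)^{i-1}=(D+1)^{j-1}-1$, we have
\[
P_1\cdots P_{j-1}\gtrsim S^{(1-\delta)((D+1)^{j-1}-1)}\qquad(j\le k+1).
\]
Thus $P$ grows polynomially in $T$, $P\gtrsim S^{N-1}T^{-\delta}$, and $\Lambda\lesssim ST^\delta$. Both $\sqrt{S^{N-1}T}$ and $T^{2/3}S^{-1/3}$ equal $S^{2N-1}$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Useful Lemmas}

For $G\in\CN$ write $\Delta^G=G-F$. At each round, $\Delta^G$ is bounded by $2$ and depends on at most $q$ rounds.

\begin{lemma}\label{lem:plan}
For $G\in\CF$, the optimal expected reward over $n$ rounds is within $2h$ of $nJ(G)$ from the empty history, and within $4h$ from any history.
\end{lemma}

\begin{proof}
Let $W_n$ be the optimum from the empty history. For a fixed policy, changing the history changes at most $h$ rewards, each by at most $2$. So the optimum from any history is within $2h$ of $W_n$. Playing an optimal strategy shows that $W_n\ge nJ(G)-2h$.

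Conversely, run independent copies of an optimal $n$-round policy on consecutive blocks of $\Z$, and shift them by a uniformly random amount. This is a strategy of value at least $(W_n-2h)/n$.
\end{proof}

In particular, $R_T\le2h+\E\sum_t(J(F)-F_t)$. The next two lemmas are standard; see \citet{rvr} and \citet{glss}.

\begin{lemma}\label{lem:ls}
With probability at least $1-1/T$, for all $t$ we have $F^\circ\in\CV_t$, and every $G\in\CV_t$ satisfies $\sum_{u\le t}(\Delta_u^G)^2\le\beta$.
\end{lemma}

\begin{proof}
Let $\iota=\beta/40\ge\log(2|\CN|T)$ and $\Sigma_G=\sum_{u\le t}(\Delta^G_u)^2$. Apply Ville's inequality to the supermartingales $\exp(\pm\frac12\sum_u\varepsilon_u\Delta_u^G-\Sigma_G/8)$. With probability at least $1-1/T$, for all $G$ and $t$,
\[
\Big|\sum_{u\le t}\varepsilon_u\Delta^G_u\Big|\le\Sigma_G/4+2\iota .
\]
The squared loss of $G$ minus that of $F$ then lies in $[\Sigma_G/2-4\iota,\ 3\Sigma_G/2+4\iota]$. It is always at least $-4\iota$, and for $F^\circ$ it is at most $6\iota$. Hence $F^\circ\in\CV_t$. Every $G\in\CV_t$ has excess loss at most $16\iota$, so $\Sigma_G\le40\iota$.
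\end{proof}

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_n\in[0,1]$ be functions of independent variables, each of which affects at most $\chi$ of the $Y_t$. If $\mu=\sum_t\E Y_t$, then $\Pr[\sum_tY_t\le\mu/2]\le e^{-\mu/(8\chi)}$.
\end{lemma}

\begin{proof}
Under this hypothesis, the inequality of \citet{finner} states that $\E\prod_tg(Y_t)\le\prod_t(\E g(Y_t)^\chi)^{1/\chi}$ for $g\ge0$. Take $g(y)=2^{-y/\chi}$, use $2^{-y}\le1-y/2$ on $[0,1]$, and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:unif}
Suppose the first $h+n_0$ actions are uniform, and let $\eta^2=32qM\beta/n_0$. With probability at least $1-1/T$, every $G\in\CN$ with $\sum_{t\le h+n_0}(\Delta_t^G)^2\le\beta$ satisfies $\E_\pi(\Delta^G)^2\le\eta^2$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tail} to $Y_t=(\Delta^G_t)^2/4$ for $h<t\le h+n_0$, with $\chi=q$. If $\E_{\rm unif}(\Delta^G)^2>32q\beta/n_0$, then $\sum_t(\Delta_t^G)^2>\beta$ except with probability $e^{-\beta}$. Take a union bound over $\CN$.

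Now fix the offers. Then $\Delta^G$ is a function of at most $q$ actions, and it is a sum of functions of at most $k+1$ of them. It is therefore a combination of at most $M$ characters of $\Z_K^q$. By Cauchy--Schwarz, its largest square is at most $M$ times its mean square. The offers have the same law under every strategy, so $\E_\pi(\Delta^G)^2\le M\,\E_{\rm unif}(\Delta^G)^2$.
\end{proof}

\section{Proofs of Theorems~\ref{th:poor} and \ref{th:rich}}

Failure events have probability $O(1/T)$ and contribute $O(1)$ to the regret.

\begin{proof}[Proof of Theorem~\ref{th:poor}]
By Lemmas~\ref{lem:ls} and \ref{lem:unif}, $|\E_\pi\hat F-\E_\pi F|\le\eta$ for all $\pi$. The final strategy is thus $2\eta$-optimal for $F$. Lemma~\ref{lem:plan} gives $R_T=O(h+n_0+\eta T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rich}]
Let $G$ denote the model in use at round $t$, and write
\[
J(F)-F_t=\big(J(F)-J(G)\big)+\big(J(G)-G_t\big)+\big(G_t-F_t\big).
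\]
The first term is at most $1/T$, since $F^\circ$ is in the confidence set.

Within an episode, the accumulated $G$-reward plus the optimal remaining $G$-reward is a martingale. By optional stopping and Lemma~\ref{lem:plan}, the second terms sum to at most $8h$ per episode in expectation. Since $\det A_T\le(1+T)^p$, there are $O(p\log(2T))$ episodes.

For the third term, Lemma~\ref{lem:ls} gives $\|\theta_G-\theta_F\|^2_{A_{\tau-1}}\le\beta+4d\le2\beta$. Within the episode, $A_{t-1}\preceq2A_{\tau-1}$. Therefore
\[
|G_t-F_t|\le2\sqrt\beta\,\min\big\{1,\|z_t\|_{A_{t-1}^{-1}}\big\}.
\]
The squares of these minima sum to at most $2\log\det A_T$ \citep[Lemma~11]{ay11}. Cauchy--Schwarz completes the proof. With known lags, restrict $\CN$ and $z_t$ to the $s$ known tuples.
\end{proof}

\section{Proof of Theorem~\ref{th:fixed}(a)}

If $Q_0<100qK^q$, then $T^{\epsilon_s}=O((qK^q)^{1/3})$, and the claim follows from Theorem~\ref{th:poor}. Assume from now on that $Q_0\ge100qK^q$. The definitions give
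\begin{equation}\label{scales}
Q_q\le T^{1/(6s)},\qquad \eta\le T^{-1/3}Q_0^{2/3}\le T^{-1/6}\le1/Q_q .
\end{equation}

\paragraph{Step 1: radii and designs.} We have $|\CB_r|\le(2r+1)^s$. If no radius $r_j$ existed, then
\[
|\CB_{Q_j^2}|\ge(1+1/Q_j)^{Q_j^2}\ge2^{Q_j}>(2Q_j^2+1)^s,
\]
a contradiction. Two adjacent rounds have different centers only if the lowest priority in the union of their balls lies in the symmetric difference. This has probability at most $2/Q_j$. Hence, at level $j$,
\begin{equation}\label{cut}
\Pr[t\text{ and }t'\text{ have different centers}]\le2\,\mathrm{dist}(t,t')/Q_j .
\end{equation}
If $\mathrm{dist}(t,t')>2Q_j^2$, the centers are always different.

For finite $W\subset\Z$, let $\mu_W$ be the product over $W$ of $\nu\otimes(\text{counting measure on }[K])$. Its total mass is $K^{|W|}$. Under a strategy $\pi$, the pair $(c_W,a_W)$ has density $\pi(a_W\mid c_W)\le1$ with respect to $\mu_W$.

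Let $\pi^W$ maximize $\int\log\pi(a_W\mid c_W)\,d\mu_W$ over $\Pi_0$. Here the integral is restricted to the points where some member of $\Pi_0$ has positive density, so the maximum is finite by convexity. First-order optimality in the direction of $\pi\in\Pi_0$ gives $\int(\pi/\pi^W)\,d\mu_W\le K^{|W|}$. This is \eqref{design}.

\paragraph{Step 2: coverage.} A round of the level-$j$ splice will cost $O(s/Q_j)$. The next lemma says that every event of non-negligible probability is seen, at some level, much more often than this.

\begin{lemma}\label{lem:cover}
Let $E$ be an event depending on $(c_U,a_U)$, where $|U|\le q$. Suppose $\Pr_\pi[E]\ge1/Q_0$ for some $\pi\in\Pi_0$. Then, for some $j\in[q]$, the event $E$ has probability at least $Q_0/Q_j$ under the splice of level $j$.
\end{lemma}

\begin{proof}
For $j=0,\dots,q$, join the points of $U$ that are at distance at most $2Q_j^2$. The number of components is nonincreasing in $j$ and lies in $[q]$. So for some $j\ge1$ the components at $j-1$ and at $j$ coincide. Call them \emph{clusters}. Each cluster is a translate of a shape of level $j$, and different clusters are more than $2Q_j^2$ apart.

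At level $j$, different clusters never share a center. Apply \eqref{cut} along a spanning forest whose edges have length at most $2Q_{j-1}^2$. Every cluster has a single center with probability at least $1-4qQ_{j-1}^2/Q_j\ge1/2$.

There are at most $(4qQ_{j-1}^2+1)^{sq}\le Q_{j-1}^{3sq}$ shapes. So, with conditional probability at least $Q_{j-1}^{-3sq^2}$, each of these centers draws the shape of its cluster. In that case $(c_U,a_U)$ has density
\[
\prod_{\text{clusters }W}\pi^W(a_W\mid c_W),
\]
where we use stationarity to identify a cluster with its shape.

By \eqref{design} and Markov's inequality, a given factor is below $Q_0^{-2}$ with $\pi$-probability at most $K^qQ_0^{-2}$. Let $E'$ be the part of $E$ on which all factors are at least $Q_0^{-2}$. Then
\[
\mu_U(E')\ge\Pr\nolimits_\pi[E']\ge Q_0^{-1}-qK^qQ_0^{-2}\ge1/(2Q_0).
\]
The probability of $E$ under the splice is therefore at least
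\[
\tfrac14\,Q_0^{-2q-1}Q_{j-1}^{-3sq^2}\ \ge\ Q_0\,Q_{j-1}^{-(3sq^2+2q+3)}\ \ge\ Q_0/Q_j .\qedhere
\]
\end{proof}

\paragraph{Step 3: cost of exploration.} Work on the events of Lemmas~\ref{lem:ls} and \ref{lem:unif}. Then $|\E_\pi\tilde F-\E_\pi F|\le\eta$ for every strategy, including the splices. In particular, $\Pi_0$ contains an optimal strategy for $F$.

By \eqref{cut}, the rounds read by $\tilde F_t$ have a common center with probability at least $1-2s/Q_j$. Given such priorities, these rounds follow a mixture of members of $\Pi_0$. So the splice has $\tilde F$-value at least $J(\tilde F)-2\eta-4s/Q_j$. By \eqref{scales}, its $F$-value is at least
\[
J(F)-4\eta-4s/Q_j\ge J(F)-8s/Q_j .
\]
The first two stages therefore cost $O(sh+s^2n_0)$. This bound also covers the case in which round $T$ arrives before they end.

\paragraph{Step 4: accuracy of the final estimate.} Condition on the first stage. Put $\omega=\sqrt{2\beta/(n_0Q_0)}$ and $E_G=\{|\Delta^G|>\omega\}$. Suppose $G\in\CN$ has $\Pr_\pi[E_G]\ge1/Q_0$ for some $\pi\in\Pi_0$, and take the level $j$ given by Lemma~\ref{lem:cover}.

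In the last $n_0Q_j$ rounds of that splice, the expected number of occurrences of $E_G$ is at least $n_0Q_0\ge\beta T^{2/3}$. The priority, shape and trajectory attached to one $y\in\Z$ affect at most
\[
\chi=q|\CB_{r_j}|\le qQ_q^{3s}\le q\sqrt T
\]
of these rounds. Since $T^{1/6}\ge8q$, Lemma~\ref{lem:tail} shows that $E_G$ occurs more than $n_0Q_0/2$ times, except with probability $e^{-\beta}$. If it does, then $\sum_t(\Delta_t^G)^2>\beta$.

By a union bound and Lemma~\ref{lem:ls}, with probability $1-O(1/T)$ the final estimate satisfies $\Pr_\pi[E_{\hat F}]<1/Q_0$ for all $\pi\in\Pi_0$. Lemma~\ref{lem:unif} also applies to $\hat F$. Thus, for $\pi\in\Pi_0$,
\[
\E_\pi|\hat F-F|\le\omega+\sqrt{\Pr\nolimits_\pi[E_{\hat F}]\;\E_\pi(\hat F-F)^2}\le2\eta/\sqrt{Q_0}.
\]
The last stage therefore costs
\[
O\big(h+T\eta/\sqrt{Q_0}\big)=O\big(h+\sqrt{qM}\,T^{2/3}Q_0^{-1/3}\big).
\]
Adding the cost from Step 3, and using $Q_0^{-1/3}=O(T^{-\epsilon_s})$, proves the theorem. \qed

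\end{document}
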